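# The price of a confidence level in convex stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a randomized method reaches expected error $\alpha$ on a convex stochastic program with $N(\alpha)$ oracle calls. Nesterov and Vial obtain error $\epsilon$ at confidence level $\beta$ by averaging of the order of $\epsilon^{-2}\ln\frac1{1-\beta}$ independent runs. We remove the factor $\epsilon^{-2}$. If $N(\alpha)$ is proportional to $\alpha^{-p}$ with $p>1$, and the method can also be run on line segments with an added linear term, then $O(N(\epsilon)\ln\frac1{1-\beta})$ calls suffice. The constant depends on $p$ alone. The method is used as a black box, and the objective need not be smooth, strongly convex or bounded. We prove that in this model the estimate is optimal, and that it is unattainable for $0<p\le1$.

**Keywords:** Stochastic programming, Confidence level, Black-box reduction, Lower complexity bound.

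## 1 Introduction

The guarantee that comes with a randomized optimization method usually concerns its expected error. A decision maker who implements a single solution needs a bound that holds with probability close to one. Such a bound can be sought separately for each method and each type of noise. It is preferable to have one procedure that raises the confidence level of any method. This paper determines when such a procedure can work at the least possible cost.

Consider the problem

$$\phi^*=\min\{\phi(x)\equiv E_\xi f(x,\xi):\ x\in Q\}.\tag{1}$$

Here $Q\subseteq R^n$ is closed and convex, $\phi$ is convex and attains its minimum at $x^*$, and a point $x_0\in Q$ is known. We write $\Delta(x)=\phi(x)-\phi^*$. The solution concept is that of Nesterov and Vial [13].

**Definition 1** *A random point $\hat x\in Q$ is an $(\epsilon,\beta)$-solution if $\Pr(\Delta(\hat x)\ge\epsilon)\le1-\beta$.*

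Throughout, we put
$$k=\ln\frac1{1-\beta}$$
and assume for convenience that $k\ge2$.

In [13], an *expert* executes a *learning process*, which reaches expected error $\alpha$ with $N(\alpha)$ oracle calls. The general theorem of that paper [13, Theorem 3] shows that averaging independent experts gives an $(\epsilon,\beta)$-solution with

$$M=2\,(V_\phi/\epsilon)^2\,k\,N(\epsilon/2)\tag{2}$$

calls, where $V_\phi=\max_Q\Delta$. The dependence on $V_\phi$ reflects a real weakness of averaging. If $\phi$ is linear, one expert with error $V_\phi$ spoils the average of $V_\phi/\epsilon$ experts.

We overcome this weakness by also applying the learning process to the one-dimensional problems

$$\min_{0\le s\le1}\ \phi(y+s(x-y))+\gamma s,\qquad x,y\in Q,\quad\gamma\ge0.\tag{3}$$

The *error* of a feasible point of (1) or (3) is its objective value minus the infimum of that problem.

**Assumption 1** *Given problem (1) or a problem (3), and $\alpha>0$, a run of accuracy $\alpha$ makes at most $N(\alpha)$ oracle calls and returns a feasible point with expected error at most $\alpha$. Each run uses fresh, independent randomness.*

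Access to (3) is our only addition to the hypotheses of [13]. It is a mild one, since restricting to a segment and adding a known linear term preserve convexity, smoothness and moment bounds on the noise. We do not need $V_\phi<\infty$, and the nature of the oracle plays no role.

Our main result, Theorem 1, states that if $N(\alpha)=(A/\alpha)^p$ with $p>1$, then (2) can be replaced by

$$M\le C_p\,k\,N(\epsilon).\tag{4}$$

Theorem 3 shows that (4) is optimal under Assumption 1, and that no scheme achieves it when $0<p\le1$. The central tool is an operation that, in effect, replaces the error $\Delta(y)$ of a point by $\min\{\Delta(y),B\}$, although $\Delta(y)$ is never observed. It uses only runs of accuracy roughly $B$, and these are cheap when $B$ is large.

For particular methods, confidence bounds are well developed. Stochastic subgradient schemes have logarithmic dependence on $1-\beta$ under light tails [11], and so do their clipped versions under heavy tails; see [3, 10, 15] for recent refinements. Those analyses depend on the update rule and on the noise model.

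The work closest to ours is that of Davis, Drusvyatskiy, Xiao and Zhang [4]. They ask whether a black-box method can be brought to high confidence at a small multiple of the cost $kN(\epsilon)$. For smooth strongly convex problems with condition number $\chi$, their scheme proxBoost solves proximal subproblems at a cost of order
$$(k+\ln\ln\chi)\cdot\ln\chi\cdot N(\epsilon/\ln\chi).$$
They also treat composite problems. Their construction rests on the robust distance estimator of Nemirovski and Yudin [12], and related proximal constructions appear in [1, 9]. Aggregation by Radon points [8] needs no curvature, but its cost grows with the dimension.

Sidford and Zhang [14] select among candidate solutions by a tournament of line searches based on gradient estimates. We borrow that tournament in Lemma 2. On its own it loses powers of $\ln k$. To our knowledge, (4) is the first black-box estimate for general convex problems that is within a constant factor of $kN(\epsilon)$, and the threshold $p=1$ is new.

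Section 2 describes the scheme and proves (4). Sections 3 and 4 specialize it to nonsmooth and to strongly convex functions. Section 5 contains the lower bounds, and the last section compares the estimates.

## 2 Multi-stage stochastic minimization

The scheme has three components, which we present in turn. An *$\alpha$-trial* is a run of accuracy $\alpha/3$. By Markov's inequality, its error is at most $\alpha$ with probability at least $2/3$. This is the only property of the learning process used in this section, so the results also hold for the low-confidence guarantee assumed in [4].

### 2.1 Search on a segment

In dimension one, confidence is obtained by the classical device of taking a median.

> **Segment search** $\mathcal S(y,x,\gamma,\alpha,m)$
>
> 1. Perform $18m$ independent $\alpha$-trials on problem (3).
> 2. Let $s$ be a median of their outputs. Return $z=y+s(x-y)$.

**Lemma 1** *With probability at least $1-e^{-m}$,*
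$$\phi(z)+\gamma s\le\min\{\phi(y),\ \phi(x)+\gamma\}+\alpha.\tag{5}$$

**Proof:**
By convexity, the points with error at most $\alpha$ in (3) form an interval. By Hoeffding's inequality [7], the probability that at least half of the outputs miss this interval is at most $\exp(-2\cdot18m/6^2)=e^{-m}$. Otherwise the median lies in the interval. Comparison with the two endpoints of $[0,1]$ gives (5). △

### 2.2 Truncating the error of an expert

We first construct a reference point that is coarse but very reliable. We then move it towards the expert's solution, as far as this can safely be done.

#### 2.2.1 The reference point

> **Tournament** $\mathcal R(\alpha,h)$
>
> 1. If $h=0$, return the output of an $\alpha$-trial on (1).
> 2. Otherwise, generate $y$ and $x$ independently by $\mathcal R(\alpha,h-1)$. Return $\mathcal S(y,x,0,\alpha,2^{h+1})$.

**Lemma 2** *The process $\mathcal R(\alpha,h)$ uses $(36h+1)2^h$ trials. Its output $z$ satisfies*
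$$\Pr\big(\Delta(z)>(h+1)\alpha\big)\le\tfrac12\left(\tfrac23\right)^{2^h}\le\tfrac12e^{-2^h/4}.$$

**Proof:**
Denote this probability by $\pi_h$. We have $\pi_0\le1/3$. By (5), failure at height $h\ge1$ requires that both inputs fail or that the search fails. By induction, and since $e^{-2}\le\frac14\cdot\frac23$,
$$\pi_h\le\pi_{h-1}^2+e^{-2^{h+1}}\le\tfrac14\left(\tfrac23\right)^{2^h}+\tfrac14\left(\tfrac23\right)^{2^h}.$$
There are $2^h$ trials at height zero, and $2^{h-i}\cdot18\cdot2^{i+1}=36\cdot2^h$ trials at each height $i=1,\dots,h$. △

With $h=\lceil\log_2(4k)\rceil$ and $\alpha=\epsilon/(h+2)$, the tournament already gives an $(\epsilon,\beta)$-solution, whatever the function $N$. Its cost is

$$O(k\ln k)\cdot N\!\left(\frac{\epsilon}{3(h+2)}\right).\tag{6}$$

We shall remove both logarithmic losses by running tall tournaments only at coarse accuracy.

#### 2.2.2 The return to the expert's solution

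Let $y\in Q$, $B>0$, and let $h\ge1$ be an integer.

> **Truncation** $\mathcal T(y,B,h)$
>
> 0. Set $\alpha=B/(5h)$ and $z_0=\mathcal R(\alpha,h)$.
> 1. For $i=1,\dots,h$, compute $z_i=\mathcal S(y,z_{i-1},2\alpha,\alpha,2^h)$.
> 2. Return $z_h$.

Each search is accurate only to within $\alpha$. The next lemma shows that the loss relative to $y$ is nevertheless exponentially smaller than $\alpha$.

**Lemma 3** *The process $\mathcal T(y,B,h)$ uses at most $55h2^h$ runs, each of accuracy $B/(15h)$. For every $y\in Q$, with probability at least $1-e^{-2^h/4}$,*
$$\Delta(z_h)\le\min\{\Delta(y)+2^{-h}B,\ B\}.\tag{7}$$

**Proof:**
The number of runs is $(36h+1)2^h+18h2^h\le55h2^h$.

Consider the event that $\Delta(z_0)\le(h+1)\alpha$ and that all $h$ searches satisfy (5). Since $2h\le2^h\le e^{3\cdot2^h/4}$, its complement has probability at most
$$\tfrac12e^{-2^h/4}+he^{-2^h}\le e^{-2^h/4}.$$
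We work on this event.

The second term of the minimum in (5) gives $\phi(z_i)\le\phi(z_{i-1})+3\alpha$. Hence $\Delta(z_h)\le(4h+1)\alpha\le B$.

Now put $d_i=\phi(z_i)-\phi(y)$, and let $s_i$ be the median found in step $i$. The first term of the minimum in (5), and the convexity of $\phi$, give respectively
$$d_i\le\alpha(1-2s_i),\qquad d_i\le s_id_{i-1}.$$
In particular, $d_1\le\alpha$. If $s_i\ge\frac12$, then $d_i\le0$. If $s_i<\frac12$, then $d_i\le\frac12\max\{d_{i-1},0\}$. Therefore $d_h\le2^{1-h}\alpha\le2^{-h}B$. △

### 2.3 Pooling with truncation

We compute the average along a binary tree and truncate every partial average before using it. The truncation levels increase towards the root. Fix an integer $q\ge2$ and set
$$u=\frac\epsilon4,\qquad b_\ell=(\ell+1)^q,\qquad h_\ell=\ell+3+\lceil\log_2b_{\ell+1}\rceil,\qquad J=\lceil\log_2k\rceil,\qquad K=2^J.$$
Then $k\le K<2k$, and

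$$2^{\ell+3}b_{\ell+1}\le2^{h_\ell}\le2^{\ell+4}b_{\ell+1},\qquad h_\ell\le(q+3)(\ell+1).\tag{8}$$

> **Truncated pooling process**
>
> 0. Set $y_0=x_0$.
> 1. To generate $y_{\ell+1}$, generate two independent copies $y'$, $y''$ of $y_\ell$ and set
> $$y_{\ell+1}=\tfrac12\mathcal T(y',b_\ell u,h_\ell)+\tfrac12\mathcal T(y'',b_\ell u,h_\ell).\tag{9}$$
> 2. Return $\hat x=y_J$.

**Lemma 4** *Let $Z_\ell=\min\{\Delta(y_\ell)/u,\ b_\ell\}$. Then $E\exp(2^\ell Z_\ell)\le(4e)^{2^\ell}$ for all $\ell\ge0$.*

**Proof:**
Put $\mu_\ell=E\exp(2^\ell Z_\ell)$. We have $\mu_\ell\ge1$ and $\mu_0\le e$. Let $Z'$, $Z''$ be the independent copies of $Z_\ell$ associated with $y'$, $y''$.

Suppose that both truncations in (9) satisfy (7). By convexity and (8),
$$2^{\ell+1}Z_{\ell+1}\le2^\ell(Z'+Z'')+2^{\ell+1-h_\ell}b_\ell\le2^\ell(Z'+Z'')+\tfrac14.$$
By Lemma 3 and (8), the opposite event has probability at most $2\exp(-2^{\ell+1}b_{\ell+1})$. On that event we still have $Z_{\ell+1}\le b_{\ell+1}$. Consequently,
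$$\mu_{\ell+1}\le e^{1/4}\mu_\ell^2+2\le4\mu_\ell^2.$$
Thus $4\mu_{\ell+1}\le(4\mu_\ell)^2$, and the claim follows by induction. △

We can now state the main result. It allows a fixed charge $N_0\ge0$ per run, which can absorb set-up costs and lower-order terms.

**Theorem 1** *Under Assumption 1, the output $\hat x$ of process (9) is an $(\epsilon,\beta)$-solution. Suppose further that $p>1$, that $q=\lceil\frac{p+3}{p-1}\rceil$, and that*
$$N(\alpha)\le N_0+(A/\alpha)^p\quad\text{for all }\alpha\ge\frac{\epsilon}{60(q+3)}.$$
*Then the total number of oracle calls always satisfies*
$$M\le C_p\,k\left[\left(\frac A\epsilon\right)^p+N_0(\ln k)^{q+2}\right],\tag{10}$$
*where $C_p$ depends only on $p$.*

**Proof:**
Since $J\ge1$, we have $b_J\ge4$. Hence $\Delta(\hat x)\ge\epsilon$ implies $Z_J\ge4$. By Lemma 4 and Markov's inequality,
$$\Pr(\Delta(\hat x)\ge\epsilon)\le(4e)^Ke^{-4K}\le e^{-K}\le1-\beta.$$

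For each $\ell=0,\dots,J-1$, the process truncates $K2^{-\ell}$ copies of $y_\ell$. By Lemma 3 and (8), this takes at most
$$K2^{-\ell}\cdot55h_\ell2^{h_\ell}\le880(q+3)2^qK(\ell+1)^{q+1}$$
runs. Their accuracy parameter is
$$\frac{b_\ell u}{15h_\ell}\ge\frac{(\ell+1)^{q-1}\epsilon}{60(q+3)}.$$
Therefore
$$M\le880(q+3)2^qK\left[N_0J^{q+2}+\left(\frac{60(q+3)A}\epsilon\right)^p\sum_{\ell\ge0}(\ell+1)^{q+1-p(q-1)}\right].$$
By the choice of $q$, the exponent in the series is at most $-2$. Finally, $K<2k$ and $J\le3\ln k$. △

For $N_0=0$ we obtain (4). The confidence level enters the process only through the height $J$ at which it stops.

## 3 Confidence levels for nonsmooth functions

Let us verify Assumption 1 for the subgradient process of [13]. Suppose that $f(\cdot,\xi)$ is convex and that $\|x-x_0\|\le R$ on $Q$. Suppose also that the oracle returns $g\in\partial_xf(x,\xi)$ with $E\|g\|^2\le L^2$.

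After $N$ projected steps with step size $R/(L\sqrt N)$, the average of the iterates has expected error at most $LR/\sqrt N$ [13, Lemma 3 and Corollary 1]. That result is stated for bounded subgradients, but its proof uses only their second moment.

**Corollary 1** *With this learning process, (9) produces an $(\epsilon,\beta)$-solution from $O(k(LR/\epsilon)^2)$ stochastic subgradients.*

**Proof:**
The function $s\mapsto\phi(y+s(x-y))$ is $2LR$-Lipschitz. If $\gamma\ge2LR$, then $s=0$ solves (3). Otherwise the stochastic subgradient $\langle g,x-y\rangle+\gamma$ has second moment at most $(4LR)^2$. Started at $s=\frac12$, the method then has expected error at most $2LR/\sqrt N$.

If $\alpha\ge2LR$, the answers $x_0$ and $s=0$ are accurate enough and cost nothing. Thus $N(\alpha)\le8(LR/\alpha)^2$ for all $\alpha$, and Theorem 1 applies with $p=2$ and $N_0=0$. △

This replaces $\epsilon^{-4}$ in [13, Theorem 4] by $\epsilon^{-2}$. For this particular oracle the rate is known from direct analyses; see [10, 11] and the references there. Here it follows from the bound in expectation alone, with no clipping of subgradients.

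## 4 Confidence levels for strongly convex functions

When $\phi$ is strongly convex with constant $\lambda>0$, the typical cost is proportional to $1/(\lambda\alpha)$. This is the borderline case $p=1$. It can be reduced to $p=2$ if the learning process benefits from added curvature.

Suppose that the process can also be run on the intersection of $Q$ with a ball, and with a known term $\frac\nu2\|x-c\|^2$, $\nu\ge0$, added to $\phi$. Suppose that for $\alpha\ge\epsilon/960$ all these runs, including those on segments, cost at most

$$N_0+\frac S{(\lambda+\nu)\alpha}.\tag{11}$$

Estimates of this form are standard for stochastic gradient methods. In the smooth case, $S$ is proportional to the variance of the gradient [5].

**Theorem 2** *Under (11), an $(\epsilon,\beta)$-solution can be computed with*
$$M\le C\,k\left[\frac S{\lambda\epsilon}+N_0(\ln k)^7\right]$$
*oracle calls, where $C$ is an absolute constant.*

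**Proof:**
We first locate $x^*$ by the estimator of [12]. Put $\rho=\sqrt{2\epsilon/\lambda}$ and perform $18\lceil k+1\rceil$ independent $\epsilon$-trials on (1). We have $\Delta(x)\ge\frac\lambda2\|x-x^*\|^2$. Hence, with probability at least $1-e^{-k-1}$, more than half of the outputs lie within $\rho$ of $x^*$.

Among the balls that are centered at an output and contain more than half of the outputs, take a smallest one, and let $c$ be its center. On the above event, its radius is at most $2\rho$ and it contains an output within $\rho$ of $x^*$. Therefore $x^*$ belongs to
$$Q'=\{x\in Q:\ \|x-c\|\le3\rho\}.$$

To obtain accuracy $\alpha$ on $Q'$, or on a segment in $Q'$, add the quadratic term with $\nu=\alpha/(9\rho^2)$ and run at accuracy $\alpha/2$. This suffices because the added term lies in $[0,\alpha/2]$ on $Q'$. By (11), the cost is at most
$$N_0+\frac{36S\epsilon}{\lambda\alpha^2}.$$
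Apply Theorem 1 on $Q'$, starting from $c$, with $p=2$, $q=5$, $A^2=36S\epsilon/\lambda$, and $k+1$ in place of $k$. The total failure probability is at most $2e^{-k-1}\le1-\beta$. △

Unlike [4], this reduction requires no smoothness and introduces no factor depending on a condition number.

## 5 Lower complexity bounds

A *scheme* is a randomized algorithm that knows $Q$, $\epsilon$ and $\beta$, and has access to $\phi$ only through the outputs of runs on (1) and (3). It chooses the problems and the accuracies $\alpha_1,\alpha_2,\dots$ adaptively. After finitely many runs it returns a point $\hat x\in Q$.

The scheme is *valid* if $\hat x$ is an $(\epsilon,\beta)$-solution for every convex $\phi$ and every process satisfying Assumption 1. It has *$p$-budget* $W$ if
$$\sum_r(\epsilon/\alpha_r)^p\le W$$
whatever answers it receives. When $N(\alpha)=(A/\alpha)^p$, this means that its cost is at most $WN(\epsilon)$.

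**Theorem 3**

*(a) For every $p>0$, a valid scheme on $Q=[0,1]$ has $p$-budget at least $p2^{-p}(k-\ln2)$.*

*Now let $Q$ be the standard simplex in $R^n$, with $n=\lceil k^5\rceil$.*

*(b) Let $0<p\le1$ and $\omega>0$. For all sufficiently large $k$, no valid scheme has $p$-budget $\omega k$.*

*(c) For every $c>0$ there is $c'>0$ such that, for all sufficiently large $k$, a valid scheme with all $\alpha_r\ge c\epsilon$ needs more than $c'k\ln k$ runs in the worst case.*

Part (c) shows that the term with $N_0$ in (10) must carry a logarithmic factor for schemes that, like ours, use accuracies of order $\epsilon$ or coarser. An analogous loss occurs when a good arm of an infinite-armed bandit must be found on a fixed budget [6]. Our argument must in addition deal with the ability to average candidates.

We compare the learning process with a *blind rule*, which answers each problem, possibly at random, without reference to $\phi$. Run the scheme against a blind rule. For a given $\phi$, let $e_r$ be the error of the $r$-th answer, and put
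$$\Lambda=\sum_r\ln^+(e_r/\alpha_r),\qquad\ln^+=\max\{\ln,0\}.$$

**Lemma 5** *Let the scheme be valid, $Q$ compact, and $\phi$ continuous and convex. Then, against any blind rule,*
$$E\big[\mathbf 1\{\Delta(\hat x)\ge\epsilon\}\,e^{-\Lambda}\big]\le e^{-k}.$$

**Proof:**
Consider the process that draws the blind answer and keeps it with probability $\min\{1,\alpha_r/e_r\}$, and otherwise returns an exact minimizer. Its expected error is at most $\alpha_r$, so the scheme fails against it with probability at most $e^{-k}$.

Couple the two executions by using the same random choices. Given the blind execution, all its answers are kept with probability $e^{-\Lambda}$. In that case the two outputs coincide. △

We also need the following estimate. Its proof is the classical truncation argument for rates in the law of large numbers; compare [2].

**Lemma 6** *Let $i$ be uniform on $\{1,\dots,I\}$. Given $i$, let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables with mean $2^{-i}$. For a fixed set $H\subseteq\{1,\dots,n\}$, put*
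$$D(x)=\sum_{j\notin H}(2^i\zeta_j-1)x_j.\tag{12}$$
*Then $\Pr(D(x)>v)\le4/(Iv)$ for every $x$ in the simplex and every $v>0$.*

**Proof:**
Fix $i$, and call $j\notin H$ large if $2^ix_j>v$. Unless $\zeta_j=1$ for some large $j$, the large indices contribute a nonpositive amount to $D(x)$. The other terms are independent and centered, with variances at most $2^ix_j^2$. The union bound and Chebyshev's inequality give
$$\Pr(D(x)>v\mid i)\le\sum_j\left[2^{-i}\,\mathbf 1\{2^ix_j>v\}+\frac{2^ix_j^2}{v^2}\,\mathbf 1\{2^ix_j\le v\}\right].$$
Summed over $i$, each of the two terms in brackets is a geometric series bounded by $2x_j/v$. It remains to sum over $j$ and divide by $I$. △

**Proof of Theorem 3:**
By scaling, we may take $\epsilon=1$. We use the inequality $\ln^+v\le v^p/p$.

For (a), let the blind rule answer $x=0$ in (1) and $s=0$ in (3). For each of the functions $2x$ and $2(1-x)$, all errors are at most $2$, so $\Lambda\le2^pW/p$. Every output has error at least $1$ for one of these functions. Adding the two inequalities of Lemma 5 gives $\exp(-2^pW/p)\le2e^{-k}$, which proves (a).

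For (b) and (c), consider a valid scheme with $p$-budget $W\le k^2/2$, where $0<p\le1$. Fix $\eta\in(0,\frac12]$, to be chosen independently of $k$. All limits below are for $k\to\infty$.

*The functions.* Put $t=\frac13e^{-1/\eta}$ and
$$\psi(v)=\eta\ln\frac{1+2t}{2t-v},\qquad-1\le v\le t.$$
Extend $\psi$ to $v>t$ affinely, with slope $\eta/t$. Then $\psi$ is convex and increasing, and
$$\psi(-1)=0,\qquad\psi(-t)\ge1,\qquad\psi(t)\le1+\eta\ln5\le2.$$
We take $\phi(x)=\psi(D(x))\ge0$, with $D$ as in (12) and $I=\lfloor\frac14\log_2k\rfloor$.

*The blind rule.* In (1), it returns a uniformly random vertex. In (3), it returns $s_0=\min\{\frac12,\eta/\gamma\}$, where $s_0=\frac12$ if $\gamma=0$. Draw $(i,\zeta)$ independently of the blind execution.

Average the inequality of Lemma 5 over $(i,\zeta)$, and sum it over the at most $(n+1)^{\sqrt k}$ sets $H$ with $|H|\le\sqrt k$. Inside the expectation, keep only the term corresponding to
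$$H=\{j:\ \hat x_j>k^{-1/2}\}.$$
For the resulting random function $\phi$, we obtain

$$E\big[\mathbf 1\{\Delta(\hat x)\ge1\}\,e^{-\Lambda}\big]\le(n+1)^{\sqrt k}e^{-k}=e^{-k+o(k)}.\tag{13}$$

Conditionally on the blind execution, the set $H$ and all the queries are fixed, while $(i,\zeta)$ keeps its law. We now bound the left-hand side of (13) from below.

*The output is bad.* Conditionally on the execution, $D(\hat x)$ is centered, with variance at most $2^Ik^{-1/2}\le k^{-1/4}$. Hence $D(\hat x)\ge-t$ with probability $1-o(1)$. Also with probability $1-o(1)$, some $j\notin H$ has $\zeta_j=0$, so that $\phi^*=0$. Thus $\Delta(\hat x)\ge1$ with probability $1-o(1)$.

*Errors on segments.* For a run on (3), put $U_r=\max\{D(x),D(y)\}$.

Suppose first that $U_r\le t$. Then $w(s)=2t-D(y+s(x-y))$ is affine and positive on $[0,1]$. The objective value at $s_0$ exceeds that at $s$ by
$$\eta\ln\frac{w(s)}{w(s_0)}+\gamma(s_0-s).$$
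For $s\le s_0$, we have $w(s)/w(s_0)\le(1-s)/(1-s_0)\le2$ and $\gamma s_0\le\eta$, so the excess is at most $2\eta$. For $s>s_0$, we have $w(s)/w(s_0)\le s/s_0$. The excess is then at most $\eta\ln2$ if $s_0=\frac12$, and at most $0$ if $\gamma=\eta/s_0$. Thus $e_r\le2\eta$.

If instead $U_r>t$, then
$$e_r\le\psi(U_r)+\eta\le2+\eta U_r/t\le3U_r/t.$$

*Errors on $Q$.* Suppose that a run on (1) returns the $j$-th vertex, and let $U_r$ be the value of $D$ there. There are three cases:

- If $j\notin H$ and $\zeta_j=0$, then $e_r=0$.
- If $j\notin H$ and $\zeta_j=1$, then $U_r\ge1>t$ and $e_r\le3U_r/t$.
- If $j\in H$, then $e_r\le\psi(0)\le2$.

*The size of $\Lambda$.* Let $T$ be the number of runs on (1) that have $\alpha_r<2$ and return a vertex indexed by $H$. The preceding estimates give $\Lambda\le\Lambda_1+\Lambda_2+T\ln(1/\eta)$, where
$$\Lambda_1=\sum_r\ln^+\frac{2\eta}{\alpha_r}\le\frac{(2\eta)^pW}p,\qquad\Lambda_2=\sum_r\mathbf 1\{U_r>t\}\ln^+\frac{3U_r}{t\alpha_r}.$$
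At most $2W\le k^2$ runs have $\alpha_r<2$. The vertices that they return are distinct with probability at least $1-k^4/n$, and in that case $T\le\sqrt k$.

By Lemma 6, conditionally on the execution, $\Pr(U_r>v)\le8/(Iv)$. Since $p\le1$, we have $\min\{1,v\}\le v^p$. Hence the conditional expectation of the $r$-th term of $\Lambda_2$ is
$$\int_0^\infty\Pr\left(U_r>t\max\left\{1,\frac{\alpha_re^\tau}3\right\}\right)d\tau\le\frac8{It}\int_0^\infty\left(\frac{3e^{-\tau}}{\alpha_r}\right)^pd\tau\le\frac{24}{pIt}\,\alpha_r^{-p}.$$
Therefore $E\Lambda_2\le24W/(pIt)$.

*Choice of $\eta$.* For (b), suppose that $W=\omega k$, and choose $\eta$ with $(2\eta)^p\omega/p\le\frac14$. Then $\Lambda_1\le k/4$, and $E\Lambda_2\le k/8$ for large $k$.

For (c), suppose that there are at most $c'k\ln k$ runs. Take $p=1$, $W=(c'/c)k\ln k$ and $\eta=\frac12\min\{c,1\}$. Then $\Lambda_1=0$. If $c'$ is small enough in terms of $c$, we again have $E\Lambda_2\le k/8$ for large $k$.

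In both cases $W\le k^2/2$ for large $k$, and $\Lambda_2\le k/2$ with probability at least $3/4$. Thus, with probability at least $\frac34-o(1)$, we have both $\Delta(\hat x)\ge1$ and $\Lambda\le\frac34k+o(k)$. This contradicts (13). △

## 6 Conclusion

Table 1 collects the black-box estimates. Constant factors, including those in the argument of $N$, are omitted.

| Scheme | Hypotheses besides convexity | Auxiliary problems | Computational effort $M$ |
|---|---|---|---|
| Averaging [13] | $V_\phi<\infty$ | none | $(V_\phi/\epsilon)^2\,k\,N(\epsilon)$ |
| proxBoost [4] | condition number $\chi$ | proximal | $(k+\ln\ln\chi)\ln\chi\cdot N(\epsilon/\ln\chi)$ |
| Tournament (6), after [14] | none | segments | $k\ln k\cdot N(\epsilon/\ln k)$ |
| Truncated pooling (9) | $N(\alpha)\propto\alpha^{-p}$, $p>1$ | segments with a linear term | $k\,N(\epsilon)$ |

Table 1: Cost of the confidence level $\beta=1-e^{-k}$

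The threshold $p=1$ has a simple interpretation. For averaging to succeed, an error of size $b\epsilon$ must have probability exponentially small in $b$. Ensuring this takes about $b$ runs of accuracy $b\epsilon$, at a relative cost $b^{1-p}$. These costs are summable over the dyadic values of $b$ exactly when $p>1$.

Our constants are large, and we have not tried to reduce them. For $p\le1$, the optimal overhead grows faster than $k$ and is at most of order $k(\ln k)^{1+p}$; its exact order remains open. Finally, Theorem 3 concerns schemes restricted to problems (1) and (3). We do not know whether auxiliary problems of higher dimension can lower the threshold for general convex functions.
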